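# THE MATRIX-VECTOR COST OF RELIABLE STOPPING FOR LINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative method for the linear least squares (LS) problem can hold a solution with acceptable backward error long before its stopping criteria notice. We determine, up to absolute constants, how much of this delay is unavoidable. We consider methods that work in exact arithmetic, use the $m\times n$ matrix only through products with vectors, and err with probability at most $\delta\le\min\{1/8,1/n\}$. Let $D$ be the least degree of a polynomial with $p(0)=1$ and $\sigma|p(\sigma^2)|\le\max\{\hat\omega,\delta\sigma_{\min}\}$ at each singular value $\sigma$, where $\hat\omega$ is a scaled norm of the LS residual. We give a criterion for LSQR that needs no singular value estimates and, with probability at least $1-\delta$, stops at most $3D$ steps after the backward error falls to one fifth of the tolerance.

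Conversely, let $m\ge n+2$ and consider problems that are neither nearly compatible nor nearly rank deficient. Every such method needs on the order of $\min\{D,n\}$ products, even when it is handed an acceptable solution. This holds in the worst case over any prescribed set of singular values, in every dimension. It also holds locally, up to rotations, at every problem whose singular values all have multiplicity at least seven. The proof rests on exact linear relations between the acceptance probabilities of adaptive randomized algorithms.

**Key words.** Linear least squares, stopping criteria, backward error, LSQR, matrix-vector complexity, lower bounds.

**AMS subject classifications.** 65F10, 65F20, 65Y20, 68Q17.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ have full column rank, let $b\in\mathbb R^m$, and consider the linear least squares (LS) problem

$$\min_x\|b-Ax\|_2. \tag{1.1}$$

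Chang, Paige and Titley-Peloquin [4] call a vector *acceptable* if it solves an LS problem lying within the uncertainty of the data. They showed that the stopping criteria of LSQR [21] can overlook acceptable iterates for many steps. They proposed two sharper tests, based on the projected residual and on the minimal backward error, and asked whether these quantities can be estimated both reliably and efficiently.

Several estimates have appeared since. Those in [17] look ahead a number of steps chosen by the user. The upper bounds in [16] can be pessimistic unless a good lower bound on the smallest singular value is known. Those in [10, 15] need a sketch of $A$ with at least $n$ rows. Hallman [15, §7] recently asked for accurate upper bounds, or for an explanation of why they are hard to obtain. Here we determine what reliability costs in products with $A$ and $A^T$.

In Section 2 we define reliable methods. Section 3 introduces the integer $D$ that measures the cost. In Section 4 we give a stopping criterion with error probability at most $\delta$. For $\delta\le 1/n$ its delay, counted from the first iterate that meets one fifth of the tolerance, is at most $3D$ steps with probability at least $1-\delta$.

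Sections 5 and 6 contain the main results. In Section 5 we show that polynomial identities force exact relations between the acceptance probabilities of any adaptive algorithm. In Section 6 we deduce that no reliable method can improve on the order of our delay. This lower bound assumes $m\ge n+2$ and $\delta\le 1/8$, and excludes nearly compatible and nearly rank deficient problems. It has a local form for matrices with repeated singular values, and a worst-case form for any set of singular values and any $n$. Section 7 gives examples and Section 8 our conclusions.

### 1.1. Notation.

Arithmetic is exact throughout, and $\|\cdot\|$ is the vector 2-norm. The solution of (1.1) is $\hat x$, with residual $\hat r$. For any $x$ we write $r\equiv b-Ax$. The LSQR iterates, started from zero, are $x_k$. The singular values of $A$ are $\sigma_i$, with left singular vectors $u_i$. They form the set $\Sigma(A)$, whose least element is $\sigma_{\min}$. The orthogonal projector onto the range $\mathcal R(A)$ is $P_A$. We put $v^\dagger\equiv v^T/\|v\|^2$, $0^\dagger\equiv0$, and $\mathcal K_j(M,v)\equiv\operatorname{span}\{v,\dots,M^{j-1}v\}$. Finally, $\mathcal P_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$.

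| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi(x)$ | (2.1) | backward error in units of the tolerance |
| $\tau,\eta,\omega,\psi$ | (2.2) | residual tolerance and scaled residual norms |
| $\nu(x)$ | (2.4) | a weighted norm of $P_Ar$ |
| $\rho_k,\ d_\Sigma(\zeta)$ | (3.1) | convergence factor and iteration count |
| $D$ | (3.2) | the cost of reliable stopping |
| $\bar\xi_j(x)$ | (4.1) | a computable bound on $\xi(x)$ |

## 2. Acceptable solutions and reliable methods.

Let $\varepsilon_A>0$ and $\varepsilon_b>0$ be the uncertainties in the data. In [4] they are $\alpha\|A\|_{2,F}$ and $\beta\|b\|$. Define

$$\xi(x)\equiv\min_{E,f,\xi}\big\{\xi:\ (A+E)^T[b+f-(A+E)x]=0,\ \|E\|_{2,F}\le\xi\varepsilon_A,\ \|f\|\le\xi\varepsilon_b\big\}. \tag{2.1}$$

Then $x$ is acceptable when $\xi(x)\le1$. Our results hold for both the spectral and the Frobenius norm. Put

$$\tau(x)\equiv\varepsilon_A\|x\|+\varepsilon_b,\quad \eta(x)\equiv\frac{\|r\|}{\tau(x)},\quad \omega(x)\equiv\varepsilon_A\eta(x),\quad \psi(x)\equiv\frac{\|P_Ar\|}{\tau(x)}, \tag{2.2}$$

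and write $\hat\tau,\hat\eta,\hat\omega$ for the values at $\hat x$. By [4, Theorem 5.1],

$$\xi(x)\le\psi(x)\le\eta(x). \tag{2.3}$$

LSQR's criterion 1 is $\eta(x)\le1$, and its criterion 2 is $\|A^Tr\|\le\varepsilon_A\|r\|$. The test LStest1 of [4] is $\psi(x)\le1$. The test LStest2 uses a quantity within a factor $\sqrt2$ of the Frobenius norm version of $\xi(x)$.

For $r\ne0$ let

$$\nu(x)^2\equiv\sum_{i=1}^n\frac{\sigma_i^2}{\sigma_i^2+\omega(x)^2}(u_i^Tr)^2. \tag{2.4}$$

This is a scaled form of the Karlson–Waldén estimate [18], whose accuracy was established in [13]. We include a proof for the measure (2.1).

**Lemma 2.1.** *If $r\neq0$, then*

$$\nu^2=\min_y\big\{\|r-y\|^2+\omega^{-2}\|A^Ty\|^2\big\}=\max_z\big\{2z^TA^Tr-\|Az\|^2-\omega^2\|z\|^2\big\}, \tag{2.5}$$

*and $\xi/\sqrt2\le\nu/\tau\le\sqrt2\,\xi$.*

*Proof.* The singular value decomposition gives (2.5), with minimizer $y=\omega^2(AA^T+\omega^2I)^{-1}r$.

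Let $E,f$ be optimal in (2.1), and let $y'$ be the orthogonal projection of $r$ onto the null space of $(A+E)^T$. This space contains $r+f-Ex$, so $\|r-y'\|\le\xi\tau$. Also $\|A^Ty'\|=\|E^Ty'\|\le\xi\varepsilon_A\|r\|=\xi\omega\tau$. Hence $\nu^2\le2\xi^2\tau^2$.

If $2\nu^2\ge\|r\|^2$, the other inequality follows from (2.3). Otherwise the minimizer $y$ satisfies

$$\chi\equiv y^Tr=\|r\|^2-\nu^2>\|r\|^2/2,\qquad\|A^Ty\|^2=\omega^2(\chi-\|y\|^2).$$

Put $v=(I-yy^\dagger)r$, $E=-yy^\dagger A+(\varepsilon_A\|x\|/\tau)vx^\dagger$ and $f=-(\varepsilon_b/\tau)v$. Then $b+f-(A+E)x$ is a multiple of $y$, and $(A+E)^Ty=0$. Therefore

$$\tau^2\xi^2\le\frac{\|r\|^2\|A^Ty\|^2}{\omega^2\|y\|^2}+\|v\|^2=\frac{\chi\nu^2}{\|y\|^2}\le\frac{\|r\|^2\nu^2}{\chi}\le2\nu^2.\qquad\square$$

A *method* receives $b$, $\varepsilon_A$, $\varepsilon_b$ and a starting guess $\tilde x$. It learns about $A$ only through *products* $Az$ or $A^Ty$. Each of its decisions is a Borel function of its input, a random seed and the earlier products. All other computation is free. It may stop and return any vector, and a run that never stops is charged infinitely many products.

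A method is *$\delta$-reliable* if, for every $m\times n$ matrix of full column rank and every $b$ and $\tilde x$, it returns an unacceptable vector with probability at most $\delta$. In particular it cannot assume a lower bound on $\sigma_{\min}$.

## 3. A polynomial approximation problem.

For a nonempty compact set $\Sigma\subset(0,\infty)$ and $\zeta>0$, define

$$\rho_k\equiv\min_{p\in\mathcal P_k}\max_{\sigma\in\Sigma}|p(\sigma^2)|,\qquad d_\Sigma(\zeta)\equiv\min\Big\{k:\ \min_{p\in\mathcal P_k}\max_{\sigma\in\Sigma}\sigma|p(\sigma^2)|\le\zeta\Big\}. \tag{3.1}$$

When $\Sigma(A)\subseteq\Sigma$, LSQR achieves $\|P_Ar\|\le\rho_k\|P_Ab\|$ in $k$ steps, and LSMR [11] achieves $\|A^Tr\|\le\zeta\|P_Ab\|$ in $d_\Sigma(\zeta)$ steps. The cost of reliable stopping will turn out to be

$$D\equiv d_{\Sigma(A)}\big(\max\{\hat\omega,\ \delta\sigma_{\min}\}\big)\le n. \tag{3.2}$$

Write $\Sigma^2\equiv\{\sigma^2:\sigma\in\Sigma\}$. If $\Sigma$ has at most $k$ points, then $\rho_k=0$. Otherwise, by Chebyshev's alternation theorem, the polynomial $p$ attaining $\rho_k$ satisfies $p(\lambda_i)=(-1)^i\rho_k\ne0$ at points $\lambda_0<\dots<\lambda_k$ of $\Sigma^2$. Its roots $t_j$ thus satisfy $\lambda_{j-1}<t_j<\lambda_j$. Let $\ell_i$ be the Lagrange basis polynomials for the points $\lambda_i$. Since $\ell_i(0)$ has sign $(-1)^i$ and $1=\sum_i\ell_i(0)p(\lambda_i)$, we obtain the formula used by Greenbaum [14]:

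$$\sum_{i=0}^k|\ell_i(0)|=1/\rho_k. \tag{3.3}$$

**Lemma 3.1.** *Let $\Sigma$ have more than $k\ge1$ points. With the notation above, put $\theta=\sum_j1/t_j$ and $\tilde p(\lambda)=p(\lambda)(1-p(\lambda))/(\theta\lambda)$. Then $\tilde p\in\mathcal P_{2k}$ and $0\le\tilde p\le1$ on $[0,\lambda_0]$. For all $\sigma\in\Sigma$,*

$$\sigma|\tilde p(\sigma^2)|\le2\rho_k/\sqrt\theta,\qquad\theta\sigma^2\ge1-\rho_k.$$

*Proof.* The polynomial $h=(1-p)/(\theta\lambda)$ has $h(0)=1$. On $[0,t_1]$ we have $\max\{0,1-\theta\lambda\}\le p\le1$, so $0\le h\le1$ and $\lambda h^2\le\lambda h\le1/\theta$. At a point $\lambda>t_1$ of $\Sigma^2$ we have $\theta\lambda>1$ and $|p|\le1$, so $\lambda h^2\le4/(\theta^2\lambda)\le4/\theta$. All the claims now follow from $|p|\le\rho_k$ on $\Sigma^2$. $\square$

**Lemma 3.2.** *The function $d=d_\Sigma$ has the following properties.*

(a) *For odd $l\ge1$, $\ 2d(\zeta/l)+1\le l\,(2d(\zeta)+1)$.*

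(b) *$\rho_{d(\zeta)}\le\zeta/\min\Sigma$. Conversely, if $\rho_k\le\epsilon$ with $0<\epsilon\le1/2$, then $d(3\epsilon\min\Sigma)\le2k$.*

(c) *If $d(\zeta)>2k\ge2$, there are points $\lambda_0<\dots<\lambda_k$ of $\Sigma^2$ whose Lagrange basis satisfies*

$$\Big(\sum_i|\ell_i(0)|\Big)\Big(\sum_i\frac1{\lambda_i}\Big)\le\frac6{\zeta^2}. \tag{3.4}$$

(d) *Some $p\in\mathcal P_{d(\zeta)}$ satisfies, for all $\lambda\in\Sigma^2$,*

$$(1-p(\lambda))^2+\frac{\lambda}{\zeta^2}\,p(\lambda)^2\le\frac{5\lambda}{\lambda+\zeta^2}. \tag{3.5}$$

*Proof.* (a) Let $P(\sigma)=\sigma p(\sigma^2)$ satisfy $|P|\le\zeta$ on $\Sigma$, and let $T_l$ be the Chebyshev polynomial. For one choice of sign, $\pm(\zeta/l)T_l(P/\zeta)$ is an odd polynomial with derivative 1 at zero. It is bounded by $\zeta/l$ on $\Sigma$.

(b) The first claim is immediate. The second is trivial if $\Sigma$ has at most $k$ points. Otherwise Lemma 3.1 gives $\sigma|\tilde p(\sigma^2)|\le2\sqrt2\,\epsilon\min\Sigma$ on $\Sigma$.

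(c) Let $\Sigma'=\Sigma\cap[\zeta,\infty)$. If $\Sigma'$ had at most $k$ points, the polynomial $\prod_{\sigma\in\Sigma'}(1-\lambda/\sigma^2)$ would give $d(\zeta)\le k$. So Lemma 3.1 applies to $\Sigma'$. Write $\rho$ for the factor $\rho_k$ of $\Sigma'$, and take its alternation points $\lambda_i$.

On $\Sigma\setminus\Sigma'$ we have $\sigma|\tilde p(\sigma^2)|<\zeta$. Thus $d(\zeta)>2k$ forces $\theta<4\rho^2/\zeta^2$. By (3.3) and interlacing, the left side of (3.4) is at most $(1/\lambda_0+\theta)/\rho$. If $\rho\le1/2$, then $1/\lambda_0\le2\theta$, which gives the bound $12\rho/\zeta^2\le 6/\zeta^2$. If $\rho>1/2$, then $\lambda_0\ge\zeta^2$ gives the bound $2/\zeta^2+4/\zeta^2$.

(d) By scaling, take $\zeta=1$. Let $p(\lambda)=\prod_j(1-z_j\lambda)\in\mathcal P_{d(1)}$ satisfy $\lambda p^2\le1$ on $\Sigma^2$. Replacing $z_j$ by $\max\{\operatorname{Re}z_j,0\}$ does not increase $|p|$ on $[0,\infty)$.

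If now $\sum_jz_j>1/4$, replace each $z_j$ by $\min\{z_j,c\}$, with $c>0$ chosen to make the sum $1/4$. For $\lambda\ge1/c$ this does not increase $|p|$. For $0\le\lambda\le1/c$ the new polynomial has $\lambda p^2\le\lambda e^{-\lambda/2}<1$. We may therefore assume $z_j\ge0$ and $\sum_jz_j\le1/4$.

For $\lambda\le4$ we then have $0\le p\le1$ and $1-p\le\lambda$. The left side of (3.5) is at most $\lambda(1-p)+\lambda p=\lambda\le5\lambda/(\lambda+1)$. For $\lambda>4$ in $\Sigma^2$ we have $|p|\le1/2$. The left side is then at most $13/4$, while the right side exceeds 4. $\square$

## 4. A stopping criterion with delay at most $3D$.

Restrict the minimum in (2.5) to $y\in\mathcal K_{j+1}(AA^T,r)$ and call the result $\overline\nu_j^{\,2}$. Restrict the maximum to $z\in\mathcal K_j(A^TA,A^Tr)$ and call the result $\underline\nu_j^2$. Then $\underline\nu_j\le\nu\le\overline\nu_j$. These are Gauss and Gauss–Radau quadrature bounds [12], and closely related quantities are used in [16, 17].

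The lower bound is safe to use only when $j$ is large enough. To find out whether it is, draw one standard Gaussian vector $g\in\mathbb R^n$ and apply LSQR to $A^Ty=g$. After $j$ steps the residual norm is

$$\varphi_j\equiv\min_{p\in\mathcal P_j}\|p(A^TA)g\|.$$

The use of a random vector to expose small singular values is well established [1, 19]. Define

$$\bar\xi_j(x)\equiv\begin{cases}\sqrt2\,\overline\nu_j/\tau&\text{if }\varphi_j>\delta/2,\\ \min\{\sqrt2\,\overline\nu_j,\ 2\underline\nu_j\}/\tau&\text{if }\varphi_j\le\delta/2,\end{cases} \tag{4.1}$$

with $\bar\xi_j(x)\equiv0$ if $r=0$. The choices $y=0$ and $y=r$ show that the test $\bar\xi_0\le1$ already contains criteria 1 and 2, up to a factor $\sqrt2$.

**Theorem 4.1.** *Let $0<\delta\le1/2$ and $\Sigma=\Sigma(A)$.*

(i) *With probability at least $1-\delta$, $\ \xi(x)\le\bar\xi_j(x)$ for all $x$ and $j$.*

(ii) *For every $g$, $\ \bar\xi_j(x)\le5\xi(x)$ whenever $r\neq 0$ and $j\ge d_\Sigma(\omega(x))$.*

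(iii) *If $\delta\le1/n$, then with probability at least $1-\delta$, $\ \bar\xi_j(x)\le5\xi(x)$ for all $x$ and all $j\ge3d_\Sigma(\delta\sigma_{\min})$.*

*Proof.* (i) Let $l$ be the largest index with $\rho_l>1/2$, and take the alternation points $\lambda_0,\dots,\lambda_l$. Let $g_i$ be the component of $g$ along a unit eigenvector of $A^TA$ for $\lambda_i$. Applying the Cauchy–Schwarz inequality to $1=\sum_i\ell_i(0)p(\lambda_i)$ gives

$$\varphi_l^{-2}\le\sum_i\ell_i(0)^2/g_i^2.$$

Since $\mathbb E\exp(-t/g_i^2)=\exp(-\sqrt{2t})$ for $t\ge0$, (3.3) shows that the sum has the distribution of $(\rho_lg_0)^{-2}$. Hence $\Pr(\varphi_l\le\delta/2)\le\Pr(|g_0|\le\delta)\le\delta$.

Outside this event, $\varphi_j\le\delta/2$ implies $j>l$, so $\rho_j\le1/2$. Take $p\in\mathcal P_j$ attaining $\rho_j$ and having only positive roots. Then $p(-\omega^2)\ge1$. The equation

$$A^Tr-(A^TA+\omega^2I)z=p(A^TA)A^Tr/p(-\omega^2)$$

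defines a vector $z\in\mathcal K_j(A^TA,A^Tr)$. Using it in (2.5) gives $\nu^2-\underline\nu_j^2\le\rho_j^2\nu^2\le\nu^2/4$. Thus $\sqrt2\,\nu\le2\underline\nu_j$. Since also $\nu\le\overline\nu_j$, Lemma 2.1 proves (i).

(ii) Take $y=p(AA^T)r$, with $p$ from Lemma 3.2(d) and $\zeta=\omega$. Because $p(0)=1$, the part of $r$ orthogonal to $\mathcal R(A)$ contributes nothing to (2.5). Therefore $\overline\nu_j^{\,2}\le5\nu^2$, and $\bar\xi_j\le\sqrt{20}\,\xi$.

(iii) Lemma 3.2(b) and $\rho_{3k}\le\rho_k^3$ give $\rho_j\le\delta^3$. By Markov's inequality, $\|g\|^2\le n/\delta\le\delta^{-2}$ with probability at least $1-\delta$. Then $\varphi_j\le\delta^2\le\delta/2$, so $\bar\xi_j\le2\nu/\tau\le2\sqrt2\,\xi$. $\square$

Run the two LSQR processes side by side, and use the following criterion.

$$\boxed{\text{LStest3:}\qquad\text{at step } l,\text{ stop and return }x_k\text{ if }\bar\xi_{l-k}(x_k)\le1\text{ for some }k\le l.}$$

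The subspaces that define $\bar\xi_{l-k}(x_k)$ lie in $\mathcal K_{l+1}(AA^T,b)$ and $\mathcal K_l(A^TA,A^Tb)$. All the tests can therefore be evaluated from the two bidiagonal matrices, and $l$ steps cost at most $4l+1$ products. The returned iterate must be stored or regenerated.

**Corollary 4.2.** *Let $0<\delta\le\min\{1/2,1/n\}$. LSQR with LStest3 is $\delta$-reliable. If $\xi(x_k)\le1/5$, it stops by step $k+3D$ with probability at least $1-\delta$.*

*Proof.* The LSQR iterates increase in norm [23], so $\|x_k\|\le\|\hat x\|$. Also $\|b-Ax_k\|\ge\|\hat r\|$, so $\omega(x_k)\ge\hat\omega$. Now apply Theorem 4.1, using (ii) if $\hat\omega\ge\delta\sigma_{\min}$ and (iii) otherwise. $\square$

**Remark 4.1.** If only the first line of (4.1) is used, the criterion is deterministic and never errs. For $\hat r\ne0$ its delay is at most $d_{\Sigma(A)}(\hat\omega)$.

## 5. Exact relations between acceptance probabilities.

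A *$k$-product test* is a procedure of the kind described in Section 2 that receives a vector $b$, makes at most $k$ products, and then accepts or rejects. We first show that it sees only the low-rank part of a characteristic function.

**Lemma 5.1.** *Let $(A,b)$ and $(A',b')$ be random pairs, each consisting of an $m\times n$ matrix and a vector of some fixed length. Suppose that*

$$\mathbb E\,e^{\mathrm i(\operatorname{tr}X^TA+y^Tb)}=\mathbb E\,e^{\mathrm i(\operatorname{tr}X^TA'+y^Tb')}$$

*for all $y$ and all $X$ of rank at most $k$. Then every $k$-product test accepts the two pairs with the same probability.*

*Proof.* We may fix the random seed. Taking $X=0$ shows that $b$ and $b'$ have the same distribution, which settles $k=0$. We proceed by induction on $k$.

For fixed $X$ of rank at most $k$, uniqueness of the Fourier transform in $y$ gives

$$\mathbb E[e^{\mathrm i\operatorname{tr}X^TA}\mid b=v]=\mathbb E[e^{\mathrm i\operatorname{tr}X^TA'}\mid b'=v]$$

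for almost every $v$. With regular conditional distributions, both sides are continuous in $X$. Using a countable dense set of matrices, we find that for almost every $v$ the equality holds for all such $X$ at once.

Condition on such a $v$. The first product is now determined; say it is $Az$. If $X$ has rank at most $k-1$, then

$$\operatorname{tr}X^TA+y^TAz=\operatorname{tr}(X+yz^T)^TA,$$

and $X+yz^T$ has rank at most $k$. The conditioned pairs $(A,Az)$ and $(A',A'z)$ thus satisfy the hypothesis with $k-1$. The rest of the procedure is a $(k-1)$-product test for these pairs, so the induction hypothesis applies. A product with $A^T$ is treated in the same way. $\square$

A *model* $\mathcal M$ of size $m\times n$ is a list of nonnegative pairs $(\lambda_i,w_i)$, $i=1,\dots,m$, with $\lambda_i=0$ for $i>n$. It generates the random problem

$$A=USV^T,\qquad b=Uh.$$

Here $S$ is $m\times n$ and diagonal with entries $\sqrt{\lambda_i}$, the matrices $U$ and $V$ are uniformly distributed orthogonal matrices, and $h_i\sim N(0,w_i)$. All of these are independent. For polynomials $q$ and $s$ put

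$$\Phi_{\mathcal M}(q,s)\equiv\prod_{i=1}^m\big(q(\lambda_i)+w_is(\lambda_i)\big)^{-1/2}.$$

Call $(q,s)$ *$k$-admissible* if both have degree at most $k$ and $q(\lambda)+ws(\lambda)>0$ for all $\lambda,w\ge0$. For a given test, let $\Pr(\mathcal M)$ be the probability that it accepts the problem generated by $\mathcal M$.

**Theorem 5.2.** *Let $k\ge1$, let $\mathcal M_1,\dots,\mathcal M_J$ be models of the same size, and let $a_1,\dots,a_J$ be real. If $\sum_ja_j\Phi_{\mathcal M_j}(q,s)=0$ for all $k$-admissible $(q,s)$, then*

$$\sum_ja_j\Pr(\mathcal M_j)=0$$

*for every $k$-product test.*

*Proof.* The choice $q=1$, $s=0$ gives $\sum_ja_j=0$. After a common scaling, the positive and the negative coefficients thus define two mixtures of models. By Lemma 5.1 it suffices to prove that

$$\Psi(Y,H)\equiv\sum_ja_j\,\mathbb E_{\mathcal M_j}e^{\mathrm i(\operatorname{tr}(GH^T)^TA+y^Tb)},\qquad Y=[G,y],$$

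vanishes for all $G\in\mathbb R^{m\times k}$, $H\in\mathbb R^{n\times k}$ and $y\in\mathbb R^m$. The function $\Psi$ is bounded and continuous. It is unchanged when $Y$ or $H$ is multiplied on the left by an orthogonal matrix, so it depends only on $(Y^TY,H^TH)$.

Let $Y$ and $H$ have independent centered Gaussian rows, with positive definite covariance matrices $C$ and $C'$ respectively. When we average $\Psi$, the factors $U$ and $V$ can be absorbed into $Y$ and $H$. The expectation then factors over the rows. Integrating over $H$ and $h$, row $i$ contributes

$$\exp\big(-\tfrac12Y_i\operatorname{diag}(\lambda_iC',w_i)Y_i^T\big),$$

where $Y_i$ is row $i$ of $Y$. Integrating over $Y_i$ gives

$$\det\big(I+C\operatorname{diag}(\lambda_iC',w_i)\big)^{-1/2}.$$

The first $k$ columns of this matrix are affine in $\lambda_i$, and the last is affine in $w_i$. Its determinant is therefore $q(\lambda_i)+w_is(\lambda_i)$, where $q$ and $s$ have degree at most $k$ and depend only on $C$ and $C'$. It is at least 1 for nonnegative arguments. By hypothesis, the average of $\Psi$ is zero for all $C$ and $C'$.

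Consider the image of the finite measure

$$\Psi(Y,H)\,e^{-(\|Y\|_F^2+\|H\|_F^2)/2}\,dY\,dH$$

under $(Y,H)\mapsto(Y^TY,H^TH)$. Varying $C^{-1}$ and $C'^{-1}$ near the identity shows that its Laplace transform vanishes near the origin. So the image measure is zero. The complex conjugate of $\Psi$ is a function of $(Y^TY,H^TH)$, and integrating it against this measure shows that $|\Psi|^2$ has Gaussian integral zero. Hence $\Psi\equiv0$. $\square$

**Remark 5.1.** Deleting two equal pairs $(\lambda,0)$ from a list multiplies $\Phi$ by $q(\lambda)$. As the deleted value $\lambda>0$ ranges over a fixed list, the acceptance probability is therefore a polynomial of degree at most $k$ in $\lambda$. This is in the spirit of the polynomial method for query complexity [2], which has been applied to matrix-vector products over finite fields in [7].

Earlier lower bounds for linear systems concern the cost of finding a solution rather than of recognizing one. Nemirovsky [20] treats deterministic methods, and [9] treats the backward error of compatible systems. For randomized methods, the argument of [3] uses the Wishart distribution. The reduction to block Krylov methods [5, 6, 8, 22] allows general spectra, but needs a large dimension: the bound of $k$ products in [22] uses $n$ of order $k^2$. Theorem 5.2 has no error term, and we shall use it with $n$ of order $k$.

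## 6. A lower bound for every reliable method.

Throughout this section $m\ge n+2$, $0<\delta\le1/8$ and $0<\gamma\le1$. We consider problems with

$$\sigma_{\min}\ge4\varepsilon_A,\qquad\hat\eta\ge4. \tag{6.1}$$

The first condition says that $A$ has full rank within its uncertainty. The second excludes nearly compatible systems, for which criterion 1 was designed.

**Theorem 6.1.** *Let $(A,b)$ satisfy (6.1), and let every singular value of $A$ have multiplicity at least seven. Put $\Sigma=\Sigma(A)$ and*

$$\zeta=40\max\{\hat\omega/\gamma,\ \delta\min\Sigma\}. \tag{6.2}$$

*For every $\delta$-reliable method there are orthogonal matrices $U,V$ and a vector $f$ with $\|f\|\le\gamma\hat\tau$ that have the following property. For the problem $(UAV^T,\,U(b+f))$, the starting guess $\tilde x=V\hat x$ satisfies*

$$\xi(\tilde x)\le\psi(\tilde x)\le\gamma,\qquad\omega(\tilde x)=\hat\omega,$$

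*and yet, with probability greater than $1/2$, the method uses at least $\frac12d_\Sigma(\zeta)-1$ products.*

*Proof.* Let $k=\lceil d_\Sigma(\zeta)/2\rceil-1$. We may assume $k\ge1$. Since $d_\Sigma(\zeta)>2k$, Lemma 3.2(c) gives points $\lambda_0,\dots,\lambda_k$ satisfying (3.4). Put $c_i=\ell_i(0)$.

We also have $\rho_k>4\delta$. Otherwise Lemma 3.2(b) would give $d_\Sigma(\zeta)\le d_\Sigma(12\delta\min\Sigma)\le2k$. By (3.3) there are thus points $\lambda_0',\dots,\lambda_k'$ of $\Sigma^2$ and numbers $c_i'$ with

$$q(0)=\sum_ic_i'q(\lambda_i')\quad\text{for }\deg q\le k,\qquad\sum_i|c_i'|\le\frac1{4\delta}. \tag{6.3}$$

*The test.* In each singular subspace, the component of $\hat x$ occupies at most one dimension. After orthogonal changes of basis we may therefore write

$$A=\begin{bmatrix}A_0&0\\0&S\end{bmatrix},\qquad\hat x=\begin{bmatrix}z\\0\end{bmatrix},\qquad b=\begin{bmatrix}A_0z\\r'\end{bmatrix},\qquad S^Tr'=0. \tag{6.4}$$

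Here $A_0$ is square, and $S$ is diagonal with $6(k+1)$ columns and $m-n$ extra rows. The diagonal of $S$ holds four copies of each $\sqrt{\lambda_i}$ and two of each $\sqrt{\lambda_i'}$.

Given a matrix $B$ of the size of $S$ and a vector $h\ne0$, run the method on

$$\tilde A=\begin{bmatrix}A_0&0\\0&B\end{bmatrix},\qquad\tilde b=\begin{bmatrix}A_0z\\ \|\hat r\|\,h/\|h\|\end{bmatrix},\qquad\tilde x=\begin{bmatrix}z\\0\end{bmatrix}.$$

Accept if it stops within $k-1$ products and returns an $x$ with $\eta(x)>2$ for this problem. One more product evaluates $\eta(x)$, so this is a $k$-product test for $(B,h)$.

*The models.* Put

$$\phi=\gamma/\hat\eta,\qquad w_i=\frac{\phi^2}{8}\,\frac{|c_i|}{\sum_j|c_j|}\in(0,1),\qquad\lambda_*=4\varepsilon_A^2.$$

Let $\mathcal M$ contain two copies of each of the pairs

$$(\lambda_i,w_i),\quad(\lambda_i,0),\quad(\lambda_i',0)\qquad(i=0,\dots,k),$$

followed by two copies of $(0,1)$ and $m-n-2$ copies of $(0,0)$. We derive further models from $\mathcal M$, always changing both copies of a pair.

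- In $\mathcal B_i$, replace $(\lambda_i',0)$ by $(\lambda_*,1)$, and $(0,1)$ by $(0,0)$.
- In $\mathcal C_i$, replace $(\lambda_i,w_i)$ by $(\lambda_*,1)$.
- In $\mathcal D_i$, replace $(\lambda_i,0)$ by $(\lambda_*,1)$.

Under $\mathcal B_i$ the system $\tilde Ax=\tilde b$ is compatible, and the smallest singular value of $\tilde A$ is $2\varepsilon_A$. Every residual lies in $\mathcal R(\tilde A)$. If $\eta(x)>2$, then (2.4) gives

$$\frac{\nu^2}{\tau^2}\ge\frac{4\eta^2}{4+\eta^2}>2,$$

so $x$ is unacceptable by Lemma 2.1. Reliability implies

$$\Pr(\mathcal B_i)\le\delta. \tag{6.5}$$

*The relation.* Let $(q,s)$ be $k$-admissible and put $p=q+s$. From the definition of $\Phi$,

$$\frac{\Phi_{\mathcal B_i}}{\Phi_{\mathcal M}}=\frac{q(\lambda_i')\,p(0)}{p(\lambda_*)\,q(0)},\qquad\frac{\Phi_{\mathcal C_i}-(1-w_i)\Phi_{\mathcal D_i}}{w_i\Phi_{\mathcal M}}=\frac{p(\lambda_i)}{p(\lambda_*)}. \tag{6.6}$$

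Interpolation at $0,\lambda_0,\dots,\lambda_k$ gives $p(\lambda_*)=a_*p(0)+\sum_ia_ip(\lambda_i)$, where

$$a_*=\prod_i\Big(1-\frac{\lambda_*}{\lambda_i}\Big),\qquad a_i=\frac{\lambda_*}{\lambda_i}\ell_i(\lambda_*).$$

Since $0<\lambda_*<\lambda_0$, we have $0<a_*<1$ and $|a_i|\le\lambda_*|c_i|/\lambda_i$. Combining this interpolation formula with (6.3) and (6.6) yields

$$\Phi_{\mathcal M}=a_*\sum_ic_i'\Phi_{\mathcal B_i}+\sum_i\frac{a_i}{w_i}\big[\Phi_{\mathcal C_i}-(1-w_i)\Phi_{\mathcal D_i}\big].$$

By Theorem 5.2 the acceptance probabilities satisfy the same relation, in which each bracket lies in $[-1,1]$. Using (6.3), (6.5), (3.4) and (6.2), we get

$$\Pr(\mathcal M)\le\frac14+\frac{8\lambda_*}{\phi^2}\Big(\sum_i|c_i|\Big)\Big(\sum_i\frac1{\lambda_i}\Big)\le\frac14+\frac{32\hat\omega^2}{\gamma^2}\cdot\frac6{\zeta^2}<\frac38. \tag{6.7}$$

*The hard problem.* Let $(B,h)$ be generated by $\mathcal M$, and put $h_\perp=h-P_Bh$. Call the outcome *good* if $\|P_Bh\|\le\phi\|h_\perp\|$. The variable $\|h_\perp\|^2$ is $\chi_2^2$ distributed and independent of $\|P_Bh\|^2$, whose mean is $\phi^2/4$. Since $\Pr(\chi_2^2<t)\le t/2$, the outcome is good with probability at least $7/8$.

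Fix a good outcome. We can write $B=U'SV'^T$ with $U'r'=\|\hat r\|h_\perp/\|h_\perp\|$, because the action of $U'$ on $\mathcal R(S)^\perp$ can be chosen freely. Put $U=\operatorname{diag}(I,U')$ and $V=\operatorname{diag}(I,V')$. Then $\tilde A=UAV^T$, $\tilde x=V\hat x$ and $\tilde b=U(b+f)$, where

$$\|f\|=\|\hat r\|\,\Big\|\frac h{\|h\|}-\frac{h_\perp}{\|h_\perp\|}\Big\|\le\|\hat r\|\,\frac{\|P_Bh\|}{\|h_\perp\|}\le\gamma\hat\tau.$$

The residual of $\tilde x$ is $U(\hat r+f)$ and has norm $\|\hat r\|$. Hence $\psi(\tilde x)\le\gamma$ and $\omega(\tilde x)=\hat\omega$.

For this problem every $x$ has $\eta(x)>2$. To see this, write $P=P_{\tilde A}$ and $r=\tilde b-\tilde Ax$. By (6.1),

$$\|(I-P)r\|\ge\|\hat r\|-\|f\|\ge3\hat\tau,\qquad\varepsilon_A\|x-\tilde x\|\le\tfrac14\|\tilde A(x-\tilde x)\|\le\tfrac14(\hat\tau+\|Pr\|).$$

Therefore

$$2\tau(x)\le\tfrac52\hat\tau+\tfrac12\|Pr\|\le\tfrac56\|(I-P)r\|+\tfrac12\|Pr\|<\|r\|.$$

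On a good outcome the test thus accepts whenever the method stops within $k-1$ products. If that happened with probability at least $1/2$ on every good outcome, we would have $\Pr(\mathcal M)\ge7/16$. This contradicts (6.7). $\square$

Apply Lemma 3.2(a) with an odd $l$ between $40/\gamma$ and $42/\gamma$. It shows that the bound of Theorem 6.1 is at least

$$\gamma D/84-2.$$

All the matrices $\tilde A$ in the proof have the same 2-norm, and all the vectors $\tilde b$ have the same norm. The bound therefore remains valid if the method is also told $\|A\|_2$.

We can now prescribe the set of singular values and the dimension independently.

**Theorem 6.2.** *Let $\Sigma\subset[4\varepsilon_A,\infty)$ be nonempty and compact. Prescribe values of $\|\tilde x\|$ and $\|b-A\tilde x\|$ for which $\eta(\tilde x)\ge4$, and define $\zeta$ by (6.2) with $\omega(\tilde x)$ in place of $\hat\omega$. For every $\delta$-reliable method there are an $m\times n$ problem with $\Sigma(A)\subseteq\Sigma$ and a starting guess $\tilde x$ that have these values and satisfy the following.*

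(i) *$\xi(\tilde x)\le\psi(\tilde x)\le\gamma$, and the first LSQR iterate has $\xi(x_1)\le2\gamma$.*

(ii) *With probability greater than $1/2$, the number of products used is at least*

$$\min\big\{\tfrac12d_\Sigma(\zeta)-1,\ \tfrac16n-2\big\}.$$

*Proof.* Let $k=\min\{\lceil d_\Sigma(\zeta)/2\rceil-1,\ \lfloor(n-7)/6\rfloor\}$ and $\sigma_+=\max\Sigma$. If $k<1$, take $A=\sigma_+[I,0]^T$ and let $\tilde x$ be the exact solution.

Otherwise choose the points $\lambda_i,\lambda_i'$ as in the proof of Theorem 6.1, which needs only $d_\Sigma(\zeta)>2k$. Define a problem by (6.4), with $A_0=\sigma_+I$ of order $n-6k-6$ and with the prescribed norms for $z$ and $r'$. The multiplicity assumption was used only to obtain (6.4). That proof therefore gives (ii) and the claims about $\tilde x$.

In the resulting problem $(A,b)$, the vector $A\tilde x$ lies in the left singular subspace for $\sigma_+$. Comparing $x_1$ with $A^Tb/\sigma_+^2$ gives

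$$\|P_A(b-Ax_1)\|\le\|(I-AA^T/\sigma_+^2)P_A(b-A\tilde x)\|\le\gamma\tau(\tilde x).$$

Thus $\|A(x_1-\tilde x)\|\le2\gamma\tau(\tilde x)$, and so $\tau(x_1)\ge(1-\gamma/2)\tau(\tilde x)$. Now (2.3) gives $\xi(x_1)\le2\gamma$. $\square$

Take $\gamma=1/10$ and $\delta\le1/n$, and fix $\Sigma$ and $\omega=\omega(\tilde x)$. In the hard problem $\xi(x_1)\le1/5$. Its exact solution has $\hat\omega\ge\omega/2$, because $\|\hat r\|\ge\frac34\|b-A\tilde x\|$ and $\hat\tau\le\frac54\tau(\tilde x)$. Corollary 4.2, Theorem 6.2 and Lemma 3.2(a) thus determine the smallest possible worst-case delay over all problems with $\Sigma(A)\subseteq\Sigma$ and $\hat\omega\ge\omega/2$. Up to absolute multiplicative and additive constants, it is

$$\min\big\{n,\ d_\Sigma(\max\{\omega,\ \delta\min\Sigma\})\big\}, \tag{6.8}$$

and LStest3 attains it.

We next turn to the question on estimates raised in [4].

**Corollary 6.3.** *Let $M\ge1$, $\omega\ge4\varepsilon_A$, and let $\Sigma$ be as in Theorem 6.2. Suppose that a procedure, given $b$ and $x$, underestimates $\xi(x)$ with probability at most $\delta$ for every $A$ of full column rank. Suppose also that, whenever $\Sigma(A)\subseteq\Sigma$ and $\omega(x)=\omega$, it returns at most $M\xi(x)$ within $K$ products with probability at least $1/2$. Then*

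$$K\ge\min\big\{\tfrac12d_\Sigma(40\max\{M\omega,\delta\min\Sigma\})-1,\ \tfrac16n-2\big\}.$$

*If a procedure estimates $\|P_Ar\|$ in the same sense, with no restriction on $\omega(x)$, then for every $M$,*

$$K\ge\min\big\{\tfrac12d_\Sigma(40\,\delta\min\Sigma)-1,\ \tfrac16n-2\big\}.$$

*Proof.* Consider the method that returns $\tilde x$ if the estimate of $\xi(\tilde x)$ is at most 1, and otherwise never stops. It is $\delta$-reliable, so Theorem 6.2 applies with $\gamma=1/M$.

For the second claim, use the resulting estimate of $\psi(\tilde x)$ in the same way. The tolerances are now ours to choose. Take $\tilde x=0$ and $\|b\|=4\varepsilon_b$, so that $\omega(\tilde x)=4\varepsilon_A$, and take $\varepsilon_A\le\delta\min\Sigma/(4M)$. $\square$

By Lemma 3.2(b), the second bound implies $\rho_{2K+2}\le40\delta$ unless $K\ge n/6-2$. For small $\delta$, a reliable estimate of $\|P_Ar\|$, however crude, thus costs at least a fixed fraction of what LSQR needs to reduce $\|P_Ar\|$ by the factor $\delta$.

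## 7. Illustrations.

We evaluate (6.8) in some simple cases with $\max\Sigma=1$, under the assumptions made there.

**An interval.** Let $\Sigma=[1/\kappa,1]$ with $\kappa\ge2$. For $1/\kappa\le\zeta\le1$, Chebyshev polynomials give $d_\Sigma(\zeta)=\mathcal O(1/\zeta)$. The polynomial constructed in Lemma 3.2(d) has $|\sigma p(\sigma^2)|\le\zeta$ on all of $[-1,1]$, so Bernstein's inequality gives $2d_\Sigma(\zeta)+1\ge1/\zeta$. For smaller $\zeta$, use Lemma 3.2(a) and (b) with $\rho_k=1/T_k\big((\kappa^2+1)/(\kappa^2-1)\big)$. The optimal delay is then of the following order, or of order $n$ if that is smaller.

| Range of $\omega$ | Optimal delay | Attained deterministically |
|---|---|---|
| $1/\kappa\le\omega\le1$ | $1/\omega$ | yes |
| $\delta/\kappa\le\omega\le1/\kappa$ | $\kappa\log(2/(\kappa\omega))$ | yes |
| $\omega\le\delta/\kappa$ | $\kappa\log(1/\delta)$ | not in general |

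The last entry follows by letting $\delta\to0$ in Theorem 6.2. When $\kappa\ge n$ and $\omega\le1/n$, on the order of $n$ products are necessary. For a dense matrix this is the order of work of a QR factorization.

**A small outlier.** Let $\Sigma=\{\sigma_0\}\cup[1/2,1]$, with $\sigma_0<1/2$ and $\zeta\le1/4$. If $\sigma_0\le\zeta$, the outlier can be ignored. Otherwise a root at $\sigma_0^2$ enlarges a polynomial by at most $\zeta^{-2}$ on the interval. So $d_\Sigma(\zeta)$ is of order $\log(1/\zeta)$, however large the condition number is.

**The role of the tolerances.** Suppose that $\|\hat x\|$ is of the order of $\|b\|$, and use the relative 2-norm tolerances $\alpha$ and $\beta$. If $\alpha=\beta$, then $\hat\omega$ is of the order of $\|\hat r\|/\|b\|$. The cost is bounded for large residuals and grows as the residual shrinks, until criterion 1 takes over. If $\alpha\ll\beta$ and the residual is large, then $\hat\omega$ is of order $\alpha/\beta$. Intermediate residuals and the case $\alpha\ll\beta$ are the two situations in which the experiments of [4] found LSQR's criteria to be late.

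## 8. Discussion and conclusions.

For a compatible system, one product gives the backward error. For an LS problem, recognizing an acceptable solution has a cost of its own, given by (6.8). The reason is that a residual which appears orthogonal to the range of $A$ might instead belong to a small singular value that has not yet been seen. Criterion 2 works by showing that any such singular value is below the uncertainty in $A$. A random vector can show that there is none. Theorems 6.1 and 6.2 say that no other use of products does better, beyond a constant factor, than the cheaper of these two approaches.

In particular, neither of the estimates sought in [4] can be obtained from a bounded number of products. When $\omega\ge\delta\min\Sigma$, the deterministic criterion of Remark 4.1 is already optimal, and this holds for every $\delta\le1/8$.

Some questions remain. We have not analyzed LStest3 in floating-point arithmetic, and we have not optimized the constants or the margin $1/5$. When $\delta>1/n$ and $\omega<\delta\min\Sigma$, we do not claim matching bounds. Our hard problems have repeated singular values, and we do not know whether Theorem 6.1 holds at every matrix with simple singular values. Finally, the lower bounds count products, so they do not limit the running time of algorithms that read the entries of $A$ directly, such as those based on fast sketches [10].

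## REFERENCES

[1] H. Avron, A. Druinsky and S. Toledo, *Spectral condition-number estimation of large sparse matrices*, Numer. Linear Algebra Appl., 26 (2019), e2235.

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001), pp. 778–797.

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, in Proc. COLT, 2020.

[4] X.-W. Chang, C. C. Paige and D. Titley-Peloquin, *Stopping criteria for the iterative solution of linear least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 831–852.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[7] A. M. Childs, S.-H. Hung and T. Li, *Quantum query complexity with matrix-vector products*, in Proc. ICALP, 2021.

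[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[9] M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545, 2026.

[10] E. N. Epperly, M. Meier and Y. Nakatsukasa, *Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers*, Comm. Pure Appl. Math., 79 (2026), pp. 293–339.

[11] D. C.-L. Fong and M. A. Saunders, *LSMR: An iterative algorithm for sparse least-squares problems*, SIAM J. Sci. Comput., 33 (2011), pp. 2950–2971.

[12] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, NJ, 2010.

[13] S. Gratton, P. Jiránek and D. Titley-Peloquin, *On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 822–836.

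[14] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[15] E. Hallman, *A variational equation and lower bound for the linear least-squares backward error*, arXiv:2605.09211, 2026.

[16] E. Hallman and M. Gu, *LSMB: Minimizing the backward error for least-squares problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1295–1317.

[17] P. Jiránek and D. Titley-Peloquin, *Estimating the backward error in LSQR*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2055–2074.

[18] R. Karlson and B. Waldén, *Estimation of optimal backward perturbation bounds for the linear least squares problem*, BIT, 37 (1997), pp. 862–869.

[19] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[20] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

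[21] C. C. Paige and M. A. Saunders, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[22] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[23] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.
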